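# On Sparse DAG Structure Learning with an Arbitrary Common Noise Law: Efficient Oracle Properties in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle theorem for NOTEARS with adaptive Lasso concerns some local minimizer of a nonconvex program, for a linear model with a fixed number of nodes and i.i.d. noise of finite variance. We keep the linear model with i.i.d. noise, and let the unknown noise law $F$ be any law other than a point mass. We construct an estimator whose running time is polynomial in the sample size $n$, the number of nodes $d$ and the logarithm of the range of the data, whatever the in-degree. It recovers the DAG from $O(\log d)$ samples when the degrees, the edge weights, their inverses and a quantile analogue of the largest variance ratio are bounded. The sample size is polynomial in these quantities and otherwise uniform in $F$. For fixed $F$ and under the same sample size condition, the weights into any node with at most $n^{1/6}$ parents are asymptotically normal. Their covariance is that of the least-squares oracle divided by $J\ge1$, the product of the variance and the Fisher information of $F$. For finite $J$ and centered noise, this is the information bound of an oracle that knows both the graph and $F$. For infinite $J$ the error is $o_P(n^{-1/2})$. In contrast, under Student $t_\nu$ noise with $\nu>2$ and $d\gg n^\nu$, the least-squares objective can fail to be sign consistent for every choice of penalty weights.

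## I. Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG). Observational data determine the graph only under further assumptions. For linear models, a standard one is that the noise terms have equal variances [1]. NOTEARS [2] fits such models by least squares under a smooth acyclicity constraint, and then discards small coefficients with a fixed threshold.

Xu et al. [3] replace the threshold by an adaptive Lasso penalty [4]. They assume that the noise coordinates are i.i.d. with mean zero and finite variance, and that $d$ is fixed. Their main theorem states that some local minimizer has the *oracle properties*: it is zero off the true edges, and on them it has the limit law of least squares with the graph known. The theorem does not say how to find this minimizer.

Stronger recovery guarantees are known for light tails. With a known ordering, the adaptive Lasso is consistent in high dimension [5]. With an unknown ordering and Gaussian noise, top-down subset search [6] needs a number of samples logarithmic in $d$, and this is necessary [7], [8]. Polynomial-time algorithms with logarithmic sample size appear in [8], [9], and most recently in the HOST method of Shin et al. [10]. They assume Gaussian or sub-Gaussian noise. Under a bound on finitely many moments, the sample size in [9] grows as a power of $d$. For continuous formulations, Deng et al. [11] give a finite-sample analysis of global minimizers.

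For heavy tails, Gnecco et al. [12] estimate a causal order under regularly varying noise. The closest model to ours is that of Shah et al. [13]. They prove that top-down regression is correct at the population level when the common noise density is known and has finite entropy.

We treat an unknown common law with no assumption on moments, density or symmetry. Our contributions are as follows.

1. We give a polynomial-time algorithm for exact recovery, with the explicit sample size (4). It does not need to know the in-degree, the edge strength or the noise scale.
2. We prove the oracle properties under (4), which allows $d$ to grow exponentially in $n$ when the model parameters are bounded. The normal limit holds for fixed $F$, at nodes with at most $n^{1/6}$ parents.
3. In the setting of [3], our limit covariance is strictly smaller than theirs for every non-Gaussian law, and equal to it for Gaussian noise.
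4. We show that no choice of adaptive weights gives the same recovery guarantee for the least-squares objective.

For Gaussian noise we do not claim a better sample size than [8], [10]. To our knowledge, no earlier result gives polynomial-time recovery from logarithmically many samples, or the oracle properties, for an arbitrary unknown common law.

Section II sets up the model and recalls the result of [3]. Section III presents the method and the theorems, Section IV gives examples, and Section V concludes. The proofs are in Section VI.

## II. Related Works

### A. DAG with Linear Structure

We make two assumptions throughout.

1. The row vectors $X^{(1)},\dots,X^{(n)}\in\mathbb R^d$, $d\ge2$, are independent copies of $X=XW^*+N$, where the graph of $W^*$ is acyclic.
2. The coordinates of $N$ are i.i.d. with a law $F$ that is not a point mass.

Write $w_j^*$ for column $j$ of $W^*$ and $\mathrm{pa}(j)$ for its support. Let $q=\max(1,\max_j|\mathrm{pa}(j)|)$. Let $\beta$ be the minimum of $1$ and all nonzero $|W^*_{ij}|$, and put
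$$
\kappa_{\rm in}=1+\max_j\sum_i|W^*_{ij}|,\qquad \kappa_{\rm out}=1+\max_i\sum_j|W^*_{ij}|,\qquad \Lambda=\log(dn).
$$
The matrix of total effects is $A=(I-W^*)^{-1}$, so $X=NA$. Put $\Gamma=A^\top A$ and $\|v\|_*=\|Av\|_2$, and write $\Gamma_S$ for the principal submatrix of $\Gamma$ on $S$. Since $v=(I-W^*)Av$,
$$
\|v\|_\infty\le\kappa_{\rm out}\|v\|_*. \tag{1}
$$
Vectors indexed by a subset of nodes are padded with zeros. The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. NOTEARS with Adaptive Lasso

Let $\mathbb X$ be the data matrix. The function $h(W)=\operatorname{tr}e^{W\circ W}-d$ vanishes exactly on DAGs [2]. The objective in [3] is
$$
\frac1{2n}\|\mathbb X-\mathbb XW\|_F^2+\lambda_n\sum_{i,j}c_{ij}|W_{ij}|+\frac\rho2h(W)^2+\alpha h(W). \tag{2}
$$
For centered noise of variance $\sigma^2$ we have $\mathbb EX^\top X=\sigma^2\Gamma$. The normal limit stated in [3] therefore reads
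$$
\sqrt n\,(\widehat w_j-w_j^*)_S\xrightarrow{d}\mathcal N(0,\Gamma_S^{-1}),\qquad S=\mathrm{pa}(j).
$$

## III. The Proposed Method

### A. A Bounded Score

Let $X'=N'A$ be an independent copy of $X$. Put $\varepsilon=N-N'$ and $Y=X-X'$. Then $Y=YW^*+\varepsilon$, and the noise is now symmetric. Define
$$
\chi(x)=\frac{x}{\sqrt{1+x^2}},\qquad \ell(x)=\chi(x)^2,\qquad M(t)=\mathbb E\,\ell(\varepsilon_1/t).
$$
We use the mean of $\ell$ in place of a variance. Kernel scores of pairwise differences are familiar from minimum error entropy regression [14]. For this particular kernel, Lemma 1 gives an approximate additivity law whose constants do not depend on $F$.

Let $T$ be the largest, over $j$, of the $0.99$-quantiles of $|Y_j|$ conditional on $Y_j\ne0$. Define
$$
V=\max\Big\{\frac1{M(T)},\ \max_{i,j}A_{ij}^2\Big\}.
$$
This number is scale invariant, at least $1$, and finite for every model. It plays the role of the variance ratio $\max_j\operatorname{Var}(X_j)/\sigma^2$ in the polynomial-time Gaussian results [8], [10]. Proposition 1 gives bounds on it.

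### B. The Overall Learning Objective

Section III-D constructs an acyclic pilot $\widetilde W$. For each node $j$ it also constructs a set of rows $\mathcal K_j$ and pseudo-responses $\widetilde X_j^{(k)}$. For fixed $\gamma>0$ and $\lambda_n\ge0$, we solve
$$
\min_{W,a}\ \frac1{2n}\sum_j\sum_{k\in\mathcal K_j}\big(\widetilde X^{(k)}_j-a_j-X^{(k)}w_j\big)^2+\lambda_n\sum_{i,j}\frac{|W_{ij}|}{|\widetilde W_{ij}|^\gamma}
\quad\text{subject to } h(W)=0. \tag{3}
$$
As usual, $\widetilde W_{ij}=0$ forces $W_{ij}=0$. The constraint then holds automatically, so (3) is convex and separates over columns. The pilot does the selection, and (3) provides efficiency.

If a column of the solution is undefined, is not unique, or has different signs from the pilot, we keep the pilot's column. The result is our estimator $\widehat W$.

### C. Asymptotic Oracle Properties

**Theorem 1 (Exact Recovery).** The absolute constants $c_0,C_0$ in Algorithms 1 and 2, and an absolute constant $C_1$, can be chosen so that the following holds. Under Assumptions 1 and 2, suppose
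$$
n\ \ge\ C_1\left[\frac{V^2\kappa_{\rm out}^2(\kappa_{\rm in}^2+q)(q+\Lambda)}{\beta^2}+\frac{V\Lambda}{\beta^4}\right]. \tag{4}
$$
Then, with probability at least $1-1/n$,
$$
\operatorname{sign}\widetilde W=\operatorname{sign}W^*,\qquad 
\max_{i,j}|\widetilde W_{ij}-W^*_{ij}|\le\frac\beta2,\qquad
\max_j\|\widetilde w_j-w_j^*\|_*^2\le \frac{CVq(q+\Lambda)}n .
$$
The number of arithmetic operations and elementary function evaluations needed for $\widetilde W$ and $\widehat W$ is bounded by a fixed polynomial in $n$, $d$ and $\log\Delta$. Here $\Delta=2+(1+1/t)\max_{k,j}|X^{(k)}_j|$, and $t$ is the empirical scale in Algorithm 2.

For the limit law, put $\sigma^2=\frac12\mathbb E\varepsilon_1^2\in(0,\infty]$ and
$$
\mathcal I=\sup_{\psi\in C_c^\infty}\mathbb E\big[2\psi'(N_1)-\psi(N_1)^2\big]\in(0,\infty],\qquad J=\sigma^2\mathcal I .
$$
By [15, Theorem 4.2], $\mathcal I$ equals the Fisher information $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise. The Cramér–Rao inequality gives $J\ge1$, with equality exactly for Gaussian $F$.

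**Theorem 2 (Oracle Properties).** Fix $F$. Let $d$ and $W^*$ depend on $n$, subject to Assumptions 1 and 2 and to (4) for all large $n$. Suppose that $\lambda_n\sqrt n\,q\,\kappa_{\rm out}\beta^{-\gamma}\to0$. Then $\widehat W$ has the following properties.

- (Sparsity) $P(\operatorname{sign}\widehat W=\operatorname{sign}W^*)\ge1-1/n$ for all large $n$.
- (Asymptotic normality) Let $j=j_n$ be any nodes whose parent sets $S$ satisfy $1\le|S|\le n^{1/6}$. For any deterministic unit vectors $u=u_n\in\mathbb R^S$,
$$
\sqrt n\;u^\top\Gamma_S^{1/2}(\widehat w_j-w_j^*)_S\xrightarrow{d}\mathcal N(0,1/J).
$$
If $J=\infty$, the limit is the point mass at zero.

**Remark.** Every fixed model satisfies (4) eventually, and the condition on $\lambda_n$ becomes $\lambda_n\sqrt n\to0$. Theorem 2 thus covers every model in [3], and replaces the covariance $\Gamma_S^{-1}$ by $\Gamma_S^{-1}/J$. For centered noise with $J<\infty$, this matrix is $(\mathcal I\,\mathbb EX_S^\top X_S)^{-1}$. It is the inverse Fisher information when the graph and $F$ are both known, so no regular estimator improves on it.

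### D. The Algorithms

The first routine fits a regression with an arbitrary design. It combines the leverage-reducing weights of Cohen et al. [16] with a Huber-type loss. Such losses are known to need no noise moments on well-spread designs [17].

**Algorithm 1: $\mathrm{Fit}_L$.** The input is a number $L\ge1$ and rows $(x_k,y_k)\in\mathbb R^s\times\mathbb R$.

- **Step 0.** Set all $\omega_k=1$. Throughout, $H=\sum_k\omega_k^2x_k^\top x_k+I/n$.
- **Step 1.** While some leverage $\omega_k^2x_kH^{-1}x_k^\top$ exceeds $c_0/(s+L)$, halve that $\omega_k$.
- **Step 2.** Return a minimizer, up to additive error $1$, of
$$
\sum_k\sqrt{1+\omega_k^2(y_k-x_kw)^2}+\frac{\|w\|_2^2}{2n}.
$$

The pilot follows the top-down scheme of [6]. As in HOST [10], it estimates total effects from the residuals of nodes already placed. We do this through a bounded monotone estimating equation. We then pass to direct effects by an $\ell_1$-constrained linear program, in the spirit of CLIME [18].

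**Algorithm 2: The pilot.** Let $m=\lfloor n/4\rfloor$ and $\mathrm{pen}(s)=C_0s(s+\Lambda)/m$.

- **Step 0.** Form $2m$ differences from disjoint pairs of rows. In the first $m$, take the empirical $0.98$-quantile of the nonzero absolute values of each column. Let $t$ be five times the largest of these quantiles. (If a column is entirely zero, set $t=1$ and return $\widetilde W=0$.) Divide the other $m$ differences by $t$, and write $P_mf(Y)$ for the average of $f$ over them. Set $U=\emptyset$. Repeat Steps 1–4 until $U$ contains all nodes.
- **Step 1.** For each $j\notin U$ and each $B\in\{1,2,4,\dots\}$ with $B\le n$, solve
$$
\min_{w\in\mathbb R^U,\ \|w\|_1\le B}\|\widehat A_{Uj}-\widehat A_{UU}w\|_\infty .
$$
For $s=0,\dots,|U|$, add the indices of the $s$ largest $|w_i|$ to the list of candidate sets for $j$.
- **Step 2.** For each candidate $S$, let $w_j(S)$ be $\mathrm{Fit}_\Lambda$ of $Y_j$ on $Y_S$, with $w_j(\emptyset)=0$. Put $R_j(S)=P_m\ell(Y_j-Yw_j(S))$. Let $S_j$ be a candidate of least size satisfying
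$$
R_j(S)\le R_j(S')+\mathrm{pen}(|S|)+\mathrm{pen}(|S'|)\quad\text{for all candidates }S'. \tag{5}
$$
A minimizer of $R_j$ satisfies (5), so $S_j$ exists.
- **Step 3.** Choose $i\notin U$ minimizing $R_i(S_i)+\mathrm{pen}(|S_i|)$. Add $i$ to $U$, and set $\widetilde w_i=w_i(S_i)$ and $\widehat\varepsilon_i=Y_i-Y\widetilde w_i$.
- **Step 4.** For every $j$, locate a zero $\widehat A_{ij}$ of the nonincreasing function
$$
a\mapsto P_m\big[\chi(\widehat\varepsilon_i)\,\chi(Y_j-a\widehat\varepsilon_i)\big] \tag{6}
$$
by bisection on $[-m,m]$, to accuracy $1/m$. If there is none, put $\widehat A_{ij}=0$.

The last routine turns (3) into a one-step adaptive estimator, in the tradition of Beran, Stone and Bickel [19]–[21]. Its criterion for the score function is that of Cox [22]. Step 3 removes rows with extreme covariates.

**Algorithm 3: Pseudo-responses for node $j$.** Let $S$ be the support of $\widetilde w_j$, with $s=|S|\ge1$, and let $K=\lceil\log n\rceil$.

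- **Step 0.** Split the original rows into consecutive blocks. The blocks $\mathcal B_1,\mathcal B_2$ have size $\lfloor n/K\rfloor$, the block $\mathcal B_3$ has size $sK$, and $\mathcal B_4$ is the rest.
- **Step 1.** Form differences of disjoint pairs in $\mathcal B_1$ and divide them by $K$. On these data, let $w^\circ$ be $\mathrm{Fit}_K$ of column $j$ on the columns $S$. Put $r_k=X_j^{(k)}-X^{(k)}w^\circ$.
- **Step 2.** Let $\Psi_K$ consist of the real functions $\psi(x)=\sum_{|l|\le K^2}\theta_le^{\mathrm ilx/K}$ with $\sum_l|\theta_l|\le K$. Choose $\widehat\psi\in\Psi_K$ maximizing, to accuracy $1/n$, the average of $2\psi'(r_k)-\psi(r_k)^2$ over $\mathcal B_2$. Let $\widehat b$ be the average of $\widehat\psi'(r_k)$ over $\mathcal B_2$.
- **Step 3.** With $x_k=(1,X_S^{(k)})$, put
$$
\mathcal K_j=\Big\{k\in\mathcal B_4:\ x_k^\top x_k\preceq\sum_{l\in\mathcal B_3}x_l^\top x_l\Big\},\qquad 
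\widetilde X_j^{(k)}=X^{(k)}w^\circ+\frac{\widehat\psi(r_k)}{\widehat b}.
$$

### E. Hyper-parameters

The algorithms use none of $F,q,\beta,\kappa_{\rm in},\kappa_{\rm out},V$. The choice $\lambda_n=0$ is always allowed, so no cross-validation is required. We have not optimized the absolute constants, and we report no simulations.

## IV. Examples

### A. The Size of $V$

**Proposition 1.** Under Assumptions 1 and 2, let $p=P(\varepsilon_1\neq0)$. Then
$$
V\le\frac{200}p\max_j\sum_{i:\,A_{ij}\ne0}\max(1,A_{ij}^2).
$$
If $\mathbb E|N_1|^r<\infty$ for some $r\in(0,2]$, then also $V\le C_{F,r}\max_j\big(\sum_i|A_{ij}|^r\big)^{2/r}$, where $C_{F,r}$ depends only on $F$ and $r$.

The first bound is the same for all atomless laws. The second reduces to the variance ratio when $r=2$, and it allows graphs of unbounded depth. Whenever $q,\kappa_{\rm in},\kappa_{\rm out},1/\beta$ and $V$ are bounded, (4) asks for $O(\log d)$ samples.

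### B. Comparison with Least Squares

For Laplace or Student $t_3$ noise, $J=2$, so the covariance in [3] is halved. For uniform, discrete or Cauchy noise, $J=\infty$. In high dimension, the least-squares score also loses sign consistency.

**Proposition 2.** Let $F$ be Student's $t_\nu$ law with fixed $\nu>2$. Let $W^*$ consist of $\lfloor d/2\rfloor$ disjoint edges of weight $1$, and suppose $d/n^\nu\to\infty$. With probability tending to one, no local minimizer of (2) has the signs of $W^*$, for any $\lambda_n\ge0$, $c_{ij}\in[0,\infty]$, $\rho$ and $\alpha$.

In the same model, $\widehat W$ is sign consistent whenever $\log d=o(n)$.

## V. Conclusion

In a linear DAG model with a common noise law, the oracle properties need no moment assumptions. Under (4) the graph is recovered in polynomial time. For a fixed law and in-degrees up to $n^{1/6}$, the weights are estimated with limit variance $1/J$ in the normalization of Theorem 2. We do not claim that the powers of $V$, $q$, $\kappa_{\rm in}$ and $\kappa_{\rm out}$ in (4) are optimal. When $J=\infty$, we do not determine the best rate beyond $o_P(n^{-1/2})$.

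## VI. Proof of Theorems

### A. Three Lemmas

We often use $\ell(ax)\ge\min(1,a^2)\ell(x)$ and $\frac12\min(1,x^2)\le\ell(x)\le\min(1,x^2)$. Part (b) of the first lemma is an anti-concentration bound of Kolmogorov–Rogozin type.

**Lemma 1.** (a) Let $G$ be a difference of two i.i.d. real variables, and let $Z$ be independent of $G$. Then
$$
\big(1-6\mathbb E\ell(G)\big)_+\,\mathbb E\ell(Z)\le\mathbb E\ell(G+Z)-\mathbb E\ell(G)\le\mathbb E\ell(Z).
$$
(b) For $a\in\mathbb R^d$ and $t>0$, put $\theta=M(t)\min(1,\|a\|_2^2)$. Then $\mathbb E\ell(\varepsilon a/t)\ge\theta/(1+6\theta)$.

*Proof.* Direct integration gives
$$
\int_0^\infty(1-\cos ux)e^{-u}du=\ell(x),\qquad
\int_0^\infty(1-\cos ux)^2e^{-u}du=\frac{6x^4}{(1+x^2)(1+4x^2)}\le6\ell(x)^2 .
$$
The characteristic function $\varphi$ of $G$ takes values in $[0,1]$, and
$$
\mathbb E\ell(G+z)-\mathbb E\ell(G)=\int_0^\infty\varphi(u)(1-\cos uz)e^{-u}du\in[0,\ell(z)].
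$$
This integral falls short of $\ell(z)$ by $\mathbb E\int_0^\infty(1-\cos uG)(1-\cos uz)e^{-u}du$. By Cauchy–Schwarz, the shortfall is at most $6\mathbb E\ell(G)\ell(z)$. Averaging over $Z$ proves (a).

For (b), put $b_i=\mathbb E\ell(a_i\varepsilon_i/t)$ and $m_i=\mathbb E\ell(\sum_{l\le i}a_l\varepsilon_l/t)$, with $m_0=0$. By (a), the $m_i$ are nondecreasing and $m_i-m_{i-1}\ge(1-6m_d)b_i$. Summing gives $m_d\ge b/(1+6b)$, where $b=\sum_ib_i\ge\theta$. ∎

We use two standard bounds. Let $\mathcal G$ be a pointwise measurable VC-subgraph class of index $O(s)$ with $|g|\le1$, and let $P_m$ average over $m\ge2$ i.i.d. observations. Then
$$
\mathbb E\sup_{\mathcal G}|P_mg-\mathbb Eg|\le C\sqrt{s/m} \tag{7}
$$
by [23, Theorems 2.6.7 and 2.14.1]. Suppose also that $\sup_{\mathcal G}\mathbb Eg^2\le\varsigma^2$, where $\varsigma^2\ge1/m$. Then [24, Corollary 5.1] and [25] give, with probability at least $1-e^{-x}$,
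$$
\sup_{\mathcal G}|P_mg-\mathbb Eg|\le C\left(\varsigma\sqrt{\frac{s\log m+x}m}+\frac{s\log m+x}m\right). \tag{8}
$$

**Lemma 2.** Let $(y,y_0)$ have any law on $\mathbb R^s\times\mathbb R$, and put $g_v=\ell(y_0+yv)-\ell(y_0)$. With probability at least $1-e^{-x}$, all $v\in\mathbb R^s$ satisfy
$$
|P_mg_v-\mathbb Eg_v|\le\tfrac14\mathbb E\ell(yv)+C(s\log m+x)/m .
$$

*Proof.* The function $|\chi|$ is even and subadditive, so $|g_v|\le2|\chi(yv)|$ and $\mathbb Eg_v^2\le4\mathbb E\ell(yv)$. The condition $u<g_v$ compares $|y_0+yv|$ with a threshold that does not depend on $v$. After a fixed change of coordinates it defines a union of two half-spaces, so the class has VC index $O(s)$. Continuity in $v$ gives pointwise measurability.

Apply (8) to each class $\{g_v:\mathbb E\ell(yv)\le2^i/m\}$ for $0\le i\le\lceil\log_2m\rceil$, with $x+2\log m$ in place of $x$. Each $v$ belongs to one of these classes with $2^i/m\le2\mathbb E\ell(yv)+1/m$. The arithmetic–geometric mean inequality finishes the proof. ∎

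**Lemma 3.** Fix any $x_1,\dots,x_m\in\mathbb R^s$. Let $y_k=x_kw^*+e_k$, where $\|w^*\|_2^2\le n$ and the $e_k$ are i.i.d. and symmetric, with $\mathbb E\ell(e_k)\le1/12$. If $c_0$ is a small enough absolute constant, then $\mathrm{Fit}_L$ changes at most $Cs(s+L)$ weights. With probability at least $1-e^{-3L}$, its output $w$ satisfies
$$
\sum_{k:\,\omega_k=1}\big(x_k(w-w^*)\big)^2\le C(s+L).
$$

*Proof.* Put $\eta=c_0/(s+L)$. The leverage of row $k$ is at most $n\omega_k^2\|x_k\|_2^2$. Hence its weight is halved at most $C\log(2+n\|x_k\|_2^2/\eta)$ times, and Step 1 terminates. The matrix $H$ only decreases, so every changed row has leverage at least $\eta/4$ at termination. The leverages sum to at most $s$, so at most $4s/\eta$ rows are changed.

The weights do not depend on the noise. Put $z_k=\omega_kx_kH^{-1/2}$ and $\theta=H^{1/2}(w-w^*)$. Then
$$
\|z_k\|_2^2\le\eta,\qquad \sum_kz_k^\top z_k+H^{-1}/n=I .
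$$
Let $\Phi(\theta)$ be the objective of Step 2. Its gradient at zero is
$$
-\sum_k\chi(\omega_ke_k)z_k^\top+H^{-1/2}w^*/n .
$$
The last term has norm at most $1$. For a unit vector $u$, we have $\sum_k(z_ku)^2\le1$ and $\sum_k(z_ku)^4\le\eta$. Also $\mathbb E\chi(\omega_ke_k)=0$ and $P(|e_k|\le1)\ge5/6$. Apply Hoeffding's inequality on a $1/4$-net of the sphere with at most $9^s$ points. For small $c_0$, with probability at least $1-e^{-3L}$,
$$
\|\nabla\Phi(0)\|_2\le C\sqrt{s+L},\qquad
\sum_k\mathbf 1\{|e_k|\le1\}z_k^\top z_k+H^{-1}/n\succeq I/2,
$$
where this $C$ does not depend on $c_0$.

On the ball $\|\theta\|_2\le\eta^{-1/2}$ we have $|z_k\theta|\le1$. Since $\chi'\ge5^{-3/2}$ on $[-2,2]$, we get $\nabla^2\Phi\succeq I/23$ on this ball. Therefore $\Phi(\theta)>\Phi(0)+1$ on a sphere of radius $C'\sqrt{s+L}$, which lies in the ball if $c_0$ is small. By convexity, the output lies inside that sphere. The sum to be bounded is at most $\|\theta\|_2^2$. ∎

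### B. Proof of Theorem 1

Put $\delta=\sqrt{(q+\Lambda)/m}$. We choose $C_1$ last. By (4), the quantities
$$
\frac{V\kappa_{\rm in}\kappa_{\rm out}\delta}\beta,\qquad\frac{V\kappa_{\rm out}^2q\delta^2}{\beta^2},\qquad\frac{V\Lambda}{m\beta^4} \tag{9}
$$
can be made smaller than any prescribed absolute constant. Since $q\le\kappa_{\rm in}/\beta$, we also have $q\delta\le1$. Moreover $\|w_j^*\|_2^2\le\kappa_{\rm in}^2\le n$.

**1) The scale.** Since $A_{jj}=1$, Lemma 1(a) gives
$$
P(Y_j\ne0)\ge\mathbb E\ell(Y_j/T)\ge M(T)\ge1/V .
$$
By Chernoff's inequality and (9), each column of the first $m$ differences has at least $m/(2V)$ nonzero entries, except with total probability $1/(10n)$. Given these counts, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the nonzero absolute values. Except with probability $1/(10n)$, all $d$ empirical distribution functions are uniformly accurate to $0.01$. Then $t\le5T$ and $P(|Y_j|>t/5)\le0.03$ for every $j$.

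Condition on such a $t$. For the rest of this proof, $Y$ and $\varepsilon$ denote the variables divided by $t$. With $\mu=\mathbb E\ell(\varepsilon_1)$,
$$
\frac1{25V}\le\mu\le\mathbb E\ell(Y_j)\le0.03+\frac1{26}<\frac1{12}\qquad\text{for all }j. \tag{10}
$$
Write $D(v)=\mathbb E\ell(Yv)$. Lemma 1(b) gives
$$
D(v)\ge\tfrac23\,\mu\min(1,\|v\|_*^2). \tag{11}
$$

**2) A good event.** Put $R_j^*=P_m\ell(\varepsilon_j)$, $v_j=w_j^*-w_j(\mathrm{pa}(j))$ and $Z_{ij}=Y_j-A_{ij}\varepsilon_i$. Let $\eta=C_2V\delta\le1$, with an absolute constant $C_2$ fixed below. Each of the following statements fails with probability at most $1/(5n)$.

(i) For all $j$, $\;|R_j^*-\mu|\le\mu\beta^2/50$.

(ii) For all $j$ and $v\in\mathbb R^d$, both $g=\ell(Yv)$ and $g=\ell(\varepsilon_j+Yv)-\ell(\varepsilon_j)$ satisfy
$$
|P_mg-\mathbb Eg|\le D(v)/4+C\|v\|_0\Lambda/m .
$$

(iii) For all $j$, with $s=|\mathrm{pa}(j)|$, the squares $(Yv_j)^2$ sum to at most $C(s+\Lambda)$ after at most $Cs(s+\Lambda)$ exceptional rows are removed.

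(iv) For all $i,j$ and both signs, $P_m[\chi(\varepsilon_i)\chi(Z_{ij}\pm\eta\varepsilon_i)]$ is within $C\delta$ of its mean.

Statement (i) follows from Bernstein's inequality, (9) and (10). For (ii), apply Lemma 2 with $x=5s\Lambda$ to every node and every support of size $s$, and take a union bound. Statement (iii) is Lemma 3, applied conditionally on the parent columns, which are independent of $\varepsilon_j$. Statement (iv) follows from Hoeffding's inequality.

None of these events refers to the order in which nodes are selected. The remaining argument is deterministic.

**3) Total effects.** Suppose node $i$ is placed with its correct parents, so that $\widehat\varepsilon_i=\varepsilon_i+Yv_i$. We claim that
$$
|\widehat A_{ij}-A_{ij}|\le2\eta\qquad\text{for all }j. \tag{12}
$$
The variable $Z_{ij}$ is a difference of two i.i.d. variables and is independent of $\varepsilon_i$. By Lemma 1(a) and (10), $\mathbb E\ell(Z_{ij})\le1/12$, so $P(|Z_{ij}|\le1)\ge5/6$. The odd function $G(x)=\mathbb E\chi(Z_{ij}+x)$ therefore satisfies
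$$
G(x)=\mathbb E[\chi(Z_{ij}+x)-\chi(Z_{ij})]\ge c\min(x,1)\qquad(x\ge0).
$$
Since $\min(\eta|x|,1)\ge\eta|\chi(x)|$, it follows that
$$
\pm\,\mathbb E\big[\chi(\varepsilon_i)\chi(Z_{ij}\pm\eta\varepsilon_i)\big]\ge c\eta\mu .
$$

Evaluate (6) at $a=A_{ij}\mp\eta$, so that $|a|\le2\sqrt V\le m$. We compare it with the same expression with $\varepsilon_i$ in place of $\widehat\varepsilon_i$. The exceptional rows in (iii) contribute at most $Cq\delta^2\le C\delta$ to the difference. Since $\chi$ is $1$-Lipschitz and bounded by $1$, on any other row the summand changes by at most
$$
|Yv_i|\big(1+|a||\chi(\varepsilon_i)|\big).
$$
By Cauchy–Schwarz, (i) and (iii), these rows contribute at most $C\delta(1+\sqrt{V\mu})$.

Add the error in (iv) and use $V\mu\ge1/25$. The total error is at most $C\delta V\mu$, with $C$ independent of $C_2$. For large $C_2$ this is less than $c\eta\mu$. Thus (6) is positive at $A_{ij}-\eta$ and negative at $A_{ij}+\eta$. Monotonicity proves (12).

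**4) Candidate sets.** We argue by induction over the rounds. Assume that $U$ is closed under taking parents, and that all its nodes were given their correct parents. Call $j\notin U$ *ready* if $\mathrm{pa}(j)\subseteq U$. A ready node always exists.

For ready $j$, the identity $A=I+AW^*$ gives $A_{Uj}=A_{UU}w_j^*$. Take the grid value $B\in[\kappa_{\rm in},2\kappa_{\rm in})$. By (12), the feasible point $w_j^*$ has objective at most $2\eta\kappa_{\rm in}$. The solution $w$ therefore satisfies
$$
\|A_{UU}(w_j^*-w)\|_\infty\le2\eta\kappa_{\rm in}+2\eta(1+B)\le8\eta\kappa_{\rm in}.
$$
Because $U$ is closed under taking parents, $A_{UU}^{-1}=I-W^*_{UU}$. By (9),
$$
\|w-w_j^*\|_\infty\le8\eta\kappa_{\rm in}\kappa_{\rm out}<\beta/2 .
$$
The largest entries of $w$ in absolute value are thus exactly the parents, and $\mathrm{pa}(j)$ is a candidate.

**5) Scores.** Let $j\notin U$, ready or not, and put $s=|\mathrm{pa}(j)|$. If $v$ is supported on $U\cup\mathrm{pa}(j)$, then $Yv$ is independent of $\varepsilon_j$. Lemma 1(a) and (10) give
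$$
D(v)/2\le\mathbb E\ell(\varepsilon_j+Yv)-\mu\le D(v).
$$
By (iii), $P_m\ell(Yv_j)\le Cs(s+\Lambda)/m$. By (ii), it follows that
$$
D(v_j)\le Cs(s+\Lambda)/m. \tag{13}
$$
Use (ii) again and take $C_0$ large. For every $S\subseteq U$,
$$
R_j(\mathrm{pa}(j))\le R_j^*+\tfrac12\mathrm{pen}(s), \tag{14}
$$
$$
R_j(S)\ge R_j^*+\tfrac14D\big(w_j^*-w_j(S)\big)-\tfrac12\mathrm{pen}(|S|)-\tfrac12\mathrm{pen}(s). \tag{15}
$$
By (9) and (10), we may assume $\mathrm{pen}(q)\le\mu\beta^2/(50\kappa_{\rm out}^2)$.

*Ready nodes.* By (14) and (15), $\mathrm{pa}(j)$ satisfies (5). Any other set $S$ with $|S|\le s$ misses a parent. By (1), (11) and (15), it has
$$
R_j(S)\ge R_j^*+\frac{\mu\beta^2}{6\kappa_{\rm out}^2}-\mathrm{pen}(q)>R_j^*+\tfrac52\mathrm{pen}(q).
$$
So it violates (5) with $S'=\mathrm{pa}(j)$. Hence $S_j=\mathrm{pa}(j)$, and (i) and (14) give
$$
R_j(S_j)+\mathrm{pen}(|S_j|)\le\mu+\mu\beta^2/20 .
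$$

*Other nodes.* Let $i$ be the last parent of $j$ outside $U$ in a topological order. No proper descendant of $i$ lies in $U\cup\mathrm{pa}(j)$. Thus $v=w_j^*-w_j(S_j)$ has $(Av)_i=W^*_{ij}$, and $\|v\|_*\ge\beta$. By (i), (11) and (15),
$$
R_j(S_j)+\mathrm{pen}(|S_j|)\ge\mu+\mu\beta^2\Big(\frac16-\frac1{50}-\frac1{100}\Big)>\mu+\frac{\mu\beta^2}{20}.
$$

Step 3 of Algorithm 2 therefore places a ready node with its correct parents, which completes the induction. By (9)–(11) and (13), $\|v_j\|_*^2\le CVq\delta^2$. Then (1) and (9) give $\|v_j\|_\infty\le\beta/2$, so the signs are correct as well.

**6) Running time.** Algorithm 2 solves $O(d^2\log n)$ linear programs whose entries have $O(\log n)$ bits. It also performs $d^2$ bisections and $O(d^3\log n)$ fits. The proof of Lemma 3 bounds the number of halvings in a fit by a polynomial in $n,d,\log\Delta$.

The convex objective of a fit has its minimizer in a ball whose radius is polynomial in $n,d,\Delta$, and its Lipschitz constant on that ball is polynomial too. The ellipsoid method thus reaches the required accuracy in time polynomial in $n,d,\log\Delta$. The same method solves Step 2 of Algorithm 3. Step 3 is linear algebra. Finally, a solution of (3) with the pilot's signs is found, or ruled out, by solving the linear stationarity equations for those signs. ∎

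### C. Proof of Theorem 2

Sparsity follows from Theorem 1, because $\widehat W$ has the signs of $\widetilde W$. For the same reason, we may analyze Algorithm 3 with the deterministic set $S=\mathrm{pa}(j)$.

Write $\mathcal K=\mathcal K_j$ and $e_k=N_j^{(k)}$, and let $e$ have law $F$. The symbol $\widetilde O_P$ hides fixed powers of $\log n$. In expectations over a fresh observation, fitted quantities are held fixed.

**1) The initial fit.** Put $v=w_j^*-w^\circ$. Since $F$ is fixed, $M(1)/K^2\le M(K)\le1/12$ for large $n$. Lemma 3, followed by Lemma 2 with $y_0=0$, gives $\mathbb E\ell(Yv/K)=\widetilde O_P(s^2/n)$. By Lemma 1(b) and $\ell(x)\le K^2\ell(x/K)$,
$$
\|v\|_*^2+\mathbb E\ell(Yv)=\widetilde O_P(s^2/n).
$$
Let $\zeta$ be a median of $Xv$ given $\mathcal B_1$. Put $z=Xv-\zeta$ and $z_k=X^{(k)}v-\zeta$, so that $r_k=e_k+\zeta+z_k$. Given $X$, we have $|Xv-X'v|\ge|z|$ with probability at least $1/2$. Hence
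$$
\mathbb E\min(1,z^2)\le4\mathbb E\ell(Yv)=\widetilde O_P(s^2/n). \tag{16}
$$

**2) The score function.** The class $\Psi_K$ is translation invariant, so $\psi_0=\widehat\psi(\cdot+\zeta)$ belongs to it. The functions $\psi_0,\psi_0',\psi_0''$ are bounded by $K,K^2,K^3$. Put $b=\mathbb E\psi_0'(e)$ and $\tau^2=\operatorname{Var}\psi_0(e)$.

Consider a frequency $\omega=l/K$ with $|l|\le2K^2$. Given $\mathcal B_1$, the average of $\exp(\mathrm i\omega(e_k+z_k))$ over $\mathcal B_2$ differs from $\mathbb E\exp(\mathrm i\omega e)$ in $L^1$ by at most
$$
|\mathcal B_2|^{-1/2}+2K\,\mathbb E\min(1,|z|).
$$
For $\psi\in\Psi_K$, both $\psi'$ and $\psi^2$ use only these frequencies, with coefficients of $\ell_1$-norm at most $K^2$. By (16), their averages at the points $e_k+z_k$ are within $\widetilde O_P(s/\sqrt n)$ of their expectations under $F$, uniformly on $\Psi_K$. In particular,
$$
\widehat b-b=\widetilde O_P(s/\sqrt n).
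$$

Put $Q(\psi)=\mathbb E[2\psi'(e)-\psi(e)^2]$. Multiplying by smooth cutoffs shows that $Q(\psi)\le\mathcal I$ for all bounded smooth $\psi$ with bounded derivative. Conversely, take $\psi\in C_c^\infty$. The Riemann sums of its Fourier inversion integral, with mesh $1/K$ on $[-K,K]$, lie in $\Psi_K$ for large $K$. They and their derivatives converge boundedly and pointwise to $\psi$ and $\psi'$. So $\sup_{\Psi_K}Q\to\mathcal I$, and therefore $Q(\psi_0)\to\mathcal I$ in probability. This includes the case $\mathcal I=\infty$.

Since $2b\ge Q(\psi_0)$, both $1/b$ and $1/\widehat b$ are $O_P(1)$. Next,
$$
b^2\ge\tau^2(2b-\tau^2)\ge\tau^2Q(\psi_0).
$$
When $\mathcal I<\infty$, applying $Q\le\mathcal I$ to multiples of $\psi_0-\mathbb E\psi_0(e)$ also gives $b^2\le\mathcal I\tau^2$. In all cases,
$$
\tau^2/\widehat b^{\,2}\xrightarrow{P}1/\mathcal I. \tag{17}
$$

**3) The retained rows.** For $k\in\mathcal B_4$, consider the matrix with rows $x_l$, $l\in\mathcal B_3\cup\{k\}$. Its ordinary leverages are exchangeable and sum to at most $s+1$. If row $k$ has leverage at most $1/2$, then $k\in\mathcal K$. Thus
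$$
P(k\notin\mathcal K)\le\frac{2(s+1)}{sK+1}\le\frac4K,
$$
and $|\mathcal K|=n-o_P(n)$.

By the definition of $\mathcal K$, every affine function $f$ satisfies
$$
\max_{k\in\mathcal K}f(X_S^{(k)})^2\le\sum_{l\in\mathcal B_3}f(X_S^{(l)})^2. \tag{18}
$$
By (16), $\sum_{\mathcal B_3}\min(1,z_l^2)=\widetilde O_P(s^3/n)=o_P(1)$. With probability tending to one, the truncation is therefore inactive on $\mathcal B_3$, and by (18) on $\mathcal K$ too. Applying (16) on $\mathcal B_4$ as well, we obtain
$$
\max_{\mathcal K}z_k^2=\widetilde O_P(s^3/n),\qquad\sum_{\mathcal K}z_k^2=\widetilde O_P(s^2). \tag{19}
$$

**4) The design.** Put $\xi_k=X_S^{(k)}\Gamma_S^{-1/2}$, let $\bar\xi$ be the mean over $\mathcal K$, and define
$$
\widehat\Sigma=\frac1n\sum_{\mathcal K}(\xi_k-\bar\xi)^\top(\xi_k-\bar\xi).
$$
For a unit vector $u$, we have $\xi_ku=N^{(k)}a$ for a deterministic unit vector $a$. For fixed $R>0$,
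$$
u^\top\widehat\Sigma u\ge\frac{R^2}{2n^2}\sum_{k,l\in\mathcal K}\ell\big((\xi_k-\xi_l)u/R\big).
$$
Extending the sum to all rows changes the right side by $o_P(1)$, uniformly in $u$. The resulting U-statistic is an average, over permutations of the rows, of means of $\lfloor n/2\rfloor$ i.i.d. terms. By (7) and Jensen's inequality, its uniform deviation from its mean is $O_P(\sqrt{s/n})$. Lemma 1(b) now gives
$$
\lambda_{\min}(\widehat\Sigma)\ge\frac{R^2M(R)}{2(1+6M(R))}-o_P(1).
$$
As $R\to\infty$, $M(R)\to0$ and $R^2M(R)\uparrow2\sigma^2$. Hence $\|\widehat\Sigma^{-1}\|\le\sigma^{-2}+o_P(1)$, also when $\sigma^2=\infty$.

Suppose $\sigma^2<\infty$. For the deterministic $u$ of the theorem, $u^\top\widehat\Sigma u$ is at most $n^{-1}\sum_{k\le n}((\xi_k-\mathbb E\xi_k)u)^2$, so its mean is at most $\sigma^2$. It is also nonnegative and at least $\sigma^2-o_P(1)$. Hence it converges to $\sigma^2$ in probability. Since $u^\top\widehat\Sigma^{-1}u\ge1/(u^\top\widehat\Sigma u)$, in all cases
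$$
u^\top\widehat\Sigma^{-1}u\xrightarrow{P}\sigma^{-2}. \tag{20}
$$

**5) The limit without the penalty.** Let $\bar w$ solve the problem for column $j$ in (3) with $\lambda_n=0$. Put $\pi_k=n^{-1/2}(\xi_k-\bar\xi)\widehat\Sigma^{-1}u$. With sums over $\mathcal K$,
$$
\sum\pi_k=0,\qquad\sum\pi_k^2=u^\top\widehat\Sigma^{-1}u,\qquad\sum\pi_kz_k=\sqrt n\,u^\top\Gamma_S^{1/2}v .
$$
The least-squares formula and Taylor's theorem give
$$
\sqrt n\,u^\top\Gamma_S^{1/2}(\bar w-w_j^*)=\frac1{\widehat b}\sum\pi_k\psi_0(e_k+z_k)-\sum\pi_kz_k=E_1+E_2+E_3+E_4,
$$
where
$$
E_1=\frac1{\widehat b}\sum\pi_k\big(\psi_0(e_k)-\mathbb E\psi_0(e)\big),\qquad
E_2=\Big(\frac b{\widehat b}-1\Big)\sqrt n\,u^\top\Gamma_S^{1/2}v,
$$
$$
E_3=\frac1{\widehat b}\sum\pi_kz_k\big(\psi_0'(e_k)-b\big),\qquad
|E_4|\le\frac{K^3}{2|\widehat b|}\sum|\pi_k|z_k^2 .
$$

Condition on the blocks $\mathcal B_1,\mathcal B_2$ and on all $X_S^{(k)}$. Since $S=\mathrm{pa}(j)$, the $e_k$ with $k\in\mathcal K$ remain i.i.d. with law $F$. Parts 1 and 2 give $E_2=\widetilde O_P(s^2/\sqrt n)$. The term $E_3$ is conditionally centered, and by (19) its conditional variance is $\widetilde O_P(s^3/n)$. Cauchy–Schwarz and (19) give $E_4=\widetilde O_P(\sqrt{s^5/n})$. All three terms vanish because $s\le n^{1/6}$.

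By (17) and (20), the conditional variance of $E_1$ tends to $1/J$ in probability. This settles the case $J=\infty$.

If $J<\infty$, then $\sigma^2<\infty$. Apply (18) to each coordinate of $\xi_k-\mathbb E\xi_k$ and sum. This gives $\max_{\mathcal K}\|\xi_k-\bar\xi\|_2^2=\widetilde O_P(s^2)$. The summands of $E_1$ are thus bounded by a conditionally constant quantity of order $\widetilde O_P(s/\sqrt n)=o_P(1)$. The Lindeberg theorem, applied conditionally, gives $E_1\xrightarrow{d}\mathcal N(0,1/J)$.

The same estimates bound the conditional second moment of $E_1+\dots+E_4$ by an $O_P(1)$ quantity that does not depend on $u$. Summing over an orthonormal basis yields $\|\bar w-w_j^*\|_*^2=O_P(s/n)$.

**6) The penalty and the sign check.** Let $w$ solve the penalized problem for column $j$. On the event of Theorem 1, the adaptive weights on $S$ are at most $(2/\beta)^\gamma$. Stationarity gives
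$$
\Gamma_S^{1/2}\widehat\Sigma\,\Gamma_S^{1/2}(w-\bar w)=-\lambda_ng,\qquad\|g\|_\infty\le(2/\beta)^\gamma .
$$
By (1) and duality, $\|\Gamma_S^{-1/2}g\|_2\le\kappa_{\rm out}\|g\|_1$. Hence
$$
\sqrt n\,\|w-\bar w\|_*=O_P\big(\lambda_n\sqrt n\,q\kappa_{\rm out}\beta^{-\gamma}\big)=o_P(1),
$$
so $w$ has the same limit law as $\bar w$.

Finally, (1) and (4) give
$$
\|w-w_j^*\|_\infty=O_P\big(\kappa_{\rm out}\sqrt{q/n}\big)=O_P\big(\beta/\sqrt\Lambda\big)=o_P(\beta).
$$
With probability tending to one, $w$ has the pilot's signs, and then $\widehat w_j=w$. ∎

### D. Proof of Propositions 1 and 2

*Proposition 1.* Letting $t\downarrow0$ in $\mathbb E\ell(Y_j/t)\ge M(t)$ shows that $P(Y_j\ne0)\ge p$. For a node $j$ attaining $T$, we thus have $P(|Y_j|\ge T)\ge p/100$. The upper bound in Lemma 1(a) gives
$$
\frac p{200}\le\mathbb E\ell(Y_j/T)\le\sum_i\mathbb E\ell(A_{ij}\varepsilon_i/T)\le M(T)\sum_{i:\,A_{ij}\ne0}\max(1,A_{ij}^2).
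$$
This proves the first bound.

For the second, symmetry and Jensen's inequality give
$$
\mathbb E|Y_j|^r\le\mathbb E\Big(\sum_iA_{ij}^2\varepsilon_i^2\Big)^{r/2}\le\mathbb E|\varepsilon_1|^r\sum_i|A_{ij}|^r .
$$
Markov's inequality gives $T^r\le100\,\mathbb E|Y_j|^r/p$. Now use $M(T)\ge M(1)\min(1,T^{-2})$, and the fact that $(\sum_i|A_{il}|^r)^{2/r}\ge\max_iA_{il}^2\ge1$ for every node $l$. ∎

*Proposition 2.* Suppose a local minimizer of (2) has the true signs, and consider an edge $1\to2$. Varying its weight $w>0$ leaves $h$ equal to zero. Stationarity therefore requires
$$
\sum_kX_1^{(k)}X_2^{(k)}=w\sum_k\big(X_1^{(k)}\big)^2+n\lambda_nc_{12}\ge0 .
$$
The left side is $\sum_kN_1^{(k)}(N_1^{(k)}+N_2^{(k)})$. By Markov's inequality, the terms with $k\ge2$ sum to at most $4\sigma^2n$ with probability at least $1/2$. Independently, the event
$$
N_1^{(1)}\in[1,2],\qquad N_2^{(1)}<-4\sigma^2n-2
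$$
has probability at least $c_\nu n^{-\nu}$, with $c_\nu>0$ depending only on $\nu$. When both events occur, the left side is negative.

The $\lfloor d/2\rfloor$ edges involve independent noise terms. So with probability at least $1-\exp(-c_\nu\lfloor d/2\rfloor n^{-\nu}/2)$, which tends to one, this happens for some edge. The event does not involve $\lambda_n$, $c_{ij}$, $\rho$ or $\alpha$. ∎
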